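\documentclass[journal,11pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mc}{\leftrightarrow}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{The Leakage-Distortion Region of Two-Agent Interactions: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Moraffah and Sankar, a single-letter formula for the leakages and distortions that two agents with correlated data can attain in $K$ rounds. The theorem cannot be proved at its stated generality, because it is false for every $K\ge2$. We give a finite source for which two rounds attain zero leakage and vanishing distortion, while the formula stays bounded away from this point for every choice of auxiliary variables. We then give a short, self-contained proof that the formula is correct (i) under a sufficient-statistic condition that covers independent public data and fully private data; (ii) for every source, when there is one round or one leakage constraint; and (iii) for every source, when the leakage of each row is measured against an agent who knows the other public rows. The three converses come from one lemma, and no typicality is used. We also correct the cardinality bound.
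\end{abstract}

\begin{IEEEkeywords}
Interactive privacy mechanism, leakage-distortion region, single-letter converse, oblivious transfer.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{uppose} that two hospitals hold different measurements of the same patients. Each wants to estimate the other's measurements, and neither wants the exchange to expose a sensitive attribute correlated with its own. The simplest policy is to hold a separate randomized conversation about each patient. If the patients are statistically independent, can the hospitals do better by processing many records together?

Moraffah and Sankar \cite{MS} model this exchange as a $K$-round mechanism, with utility measured by distortion and leakage by mutual information. Their main result \cite[Theorem~1]{MS} is a single-letter description of the tradeoff region, according to which the answer is no.

In general the answer is yes. Correlated records are also a cryptographic resource. A record that needs no protection can supply the keys with which a question about another record is asked and answered in secret. A valid converse must therefore account for the correlation in the other records. We do so by publishing just enough about those records to make the agents' remaining knowledge of them independent. When this publication is already paid for in the leakage, the converse reduces to the chain rule.

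\subsection{Related Work}

The one-way utility-privacy problem is studied by Sankar \textit{et al.} in \cite{SRP}. In \cite{KC}, Kittichokechai and Caire treat a rate-limited version with side information. As in the Wyner--Ziv converse \cite{WZ}, they place the receiver's other symbols in the auxiliary variable. The one-round case below is of this known type.

When the public and private data coincide, the problem is close to Kaspi's two-way source coding \cite{Kaspi}, whose converse conditions on the past of one source and the future of the other. In communication complexity this device appears as the embedding of one coordinate into a block protocol \cite{BBCR,BR}. Conditioning on a variable that makes the inputs independent is used by Bar-Yossef \textit{et al.} in \cite{BJKS}. Our Lemma~\ref{lm:embed} adapts these ideas. In \cite{DKRP}, Data \textit{et al.} apply Kaspi's method to secure computation in which the entire inputs are protected.

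The mechanism in our counterexample is a special case of Beaver's precomputed oblivious transfer \cite{Beaver}. Correlated sources are a well-known resource for secure computation \cite{WI}, and sufficient statistics are a standard measure of that resource \cite{WW}. Mutual-information privacy against an adversary who knows all other rows is studied by Cuff and Yu in \cite{CY}. We are not aware of an earlier counterexample to \cite[Theorem~1]{MS}.

\subsection{Our Contributions}

Section~\ref{sec:model} states a corrected theorem, which is proved in Appendix~\ref{app:main}. The argument in \cite{MS} uses strong typicality, appeals to convexity of a leakage-distortion function, and omits the cardinality proof. Ours uses additivity of mutual information, one embedding lemma, and a count of linear equations.

Section~\ref{sec:memory} shows that a correction is unavoidable. The converse of \cite[Theorem~1]{MS} fails whatever Markov or cardinality conditions are placed on the auxiliary variables. A second example shows that minimizing the two leakages separately does not rescue the statement, and that the first-round cardinality bound fails even for a source on which the formula is otherwise correct. We do not determine the tradeoff region for all sources. All references to \cite{MS} are to the arXiv version.

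\textit{Notation}: Logarithms are to base two, $h$ is the binary entropy function, and $\oplus$ is addition modulo two. For a sequence $X^n$ we write $X^{i-1}$ and $X_{i+1}^n$ for the entries before and after the $i$th, and $X^{-i}$ for all entries except the $i$th. A transcript is $U=(U_1,\dots,U_K)$, with prefixes $U_{<k}$ and $U_{\le k}$.

\section{System Model and Interactive Mechanism}
\label{sec:model}

The rows $(X_{1i},Y_{1i},X_{2i},Y_{2i})$, $i=1,\dots,n$, are independent copies of a tuple $(X_1,Y_1,X_2,Y_2)$ with finite alphabets. Agent A works with the public data $X_1^n$ and agent B with $X_2^n$. The sequences $Y_1^n$ and $Y_2^n$ are private. The distortion measures $d_1,d_2$ take values in $[0,\infty]$ and are lower semicontinuous on compact metric reconstruction alphabets. This covers finite reconstruction alphabets, erasure distortion and log-loss.

An \emph{$n$-letter mechanism} has $K$ rounds, each with a finite message alphabet. Put $j(k)=1$ for odd $k$ and $j(k)=2$ for even $k$. Given the source and the earlier messages, $U_k$ is drawn from a kernel $P(u_k|x_{j(k)}^n,u_{<k})$. Afterwards B computes $\hat X_1^n=g_1(X_2^n,U)$ and A computes $\hat X_2^n=g_2(X_1^n,U)$. The four \emph{costs} of the mechanism are
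\begin{equation}
\ell_1=\frac1nI(Y_1^n;U,X_2^n),\qquad
\ell_2=\frac1nI(Y_2^n;U,X_1^n),\qquad
\delta_j=\frac1n\sum_{i=1}^n\E\, d_j(X_{ji},\hat X_{ji}).
\end{equation}

\begin{defn}
The \emph{tradeoff region} $\cR_K$ consists of the real tuples $(L_1,L_2,D_1,D_2)$ for which some sequence of $n$-letter mechanisms has $\limsup_n\ell_j\le L_j$ and $\limsup_n\delta_j\le D_j$ for $j=1,2$. The \emph{single-letter region} $\cS_K$ consists of the real tuples for which some one-letter mechanism satisfies
\begin{equation}\label{eq:single}
I(Y_1;U,X_2)\le L_1,\qquad I(Y_2;U,X_1)\le L_2,\qquad
\E\, d_j(X_j,\hat X_j)\le D_j,\quad j=1,2.
\end{equation}
\end{defn}

The claim of \cite[Theorem~1]{MS} is that, for every source, $\cR_K$ is described by (\ref{eq:single}), with auxiliary variables obeying
\begin{equation}\label{eq:MS}
Y_{3-j(k)}\mc(U_{<k},X_{j(k)})\mc U_k,\qquad
|\mathcal U_k|\le|\mathcal X_{j(k)}|\prod_{m<k}|\mathcal U_m|+1 .
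\end{equation}
Every one-letter mechanism satisfies these Markov chains, and one-letter mechanisms are the class optimized over in \cite[(7)--(8)]{MS}.

The corrected statement needs two more notions. The first is the pair of \emph{sufficient statistics}
\begin{equation}
F_1=P_{X_2|X_1}(\cdot|X_1),\qquad F_2=P_{X_1|X_2}(\cdot|X_2).
\end{equation}
Each $F_j$ is a function of $X_j$ and satisfies $X_1\mc F_j\mc X_2$. It is the part of $X_j$ that is correlated with the other agent's public data. The second is the pair of \emph{informed leakages}
\begin{equation}
\lambda_1=\frac1n\sum_{i=1}^nI(Y_{1i};U,X_2^n,X_1^{-i}),\qquad
\lambda_2=\frac1n\sum_{i=1}^nI(Y_{2i};U,X_1^n,X_2^{-i}).
\end{equation}

\begin{thm}\label{thm:main}
For every source and every $K\ge1$, we have $\cS_K\subseteq\cR_K$. Moreover:
\begin{enumerate}[(a)]
\item If $H(F_1|Y_1,X_2)=H(F_2|Y_2,X_1)=0$, then $\cR_K=\cS_K$.
\item A tuple of $\cR_K$ lies in $\cS_K$ if $K=1$, or $L_2\ge I(Y_2;X_1,X_2)$, or $L_1\ge I(Y_1;X_1,X_2)$.
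\item If $\lambda_1,\lambda_2$ replace $\ell_1,\ell_2$ in the definition of $\cR_K$, the resulting region is $\cS_K$.
\end{enumerate}
In the definition of $\cS_K$ it suffices to take $|\mathcal U_k|\le|\mathcal X_{j(k)}|+3$ for all $k$.
\end{thm}

\begin{IEEEproof}
Appendix~\ref{app:main} contains the full proof, which runs as follows. Repeating a one-letter mechanism row by row preserves its costs exactly. For the converse, the agents place their one real row at a random position $i$ of a block and simulate the other rows. They can do so after publishing any variable $W_i$ given which $X_1^{-i}$ and $X_2^{-i}$ are independent. Parts (a), (b) and (c) are three choices of $W_i$.
\end{IEEEproof}

\begin{cor}\label{cor:cases}
We have $\cR_K=\cS_K$ in each of the following cases:
\begin{enumerate}[(1)]
\item $Y_1=X_1$ and $Y_2=X_2$;
\item $X_1$ and $X_2$ are independent, or are independent given a variable that is a function of each of them;
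\item $Y_1$ or $Y_2$ is constant.
\end{enumerate}
Furthermore, for every source, the least $L_1$ compatible with a given pair $(D_1,D_2)$ is the same in $\cR_K$ as in $\cS_K$, and so is the least $L_2$.
\end{cor}

\begin{IEEEproof}
In case (1), $F_j$ is a function of $Y_j$. In case (2), both $F_1$ and $F_2$ are functions of the common variable. Part (a) applies to both cases. The other assertions follow from part (b).
\end{IEEEproof}

\begin{rem}
To show that two rounds outperform one, it is enough to have a converse for $K=1$ and achievability for $K=2$. Theorem~\ref{thm:main} supplies both for every source, so this method of comparison, used in \cite{MS}, remains valid.
\end{rem}

\section{Does the Formula Hold for Every Source?}
\label{sec:memory}

\subsection{Memory Reduces Leakage: A Counterexample}

Let $S,E,N,R_0,R_1$ be fair bits and let $C$ be uniform on $\{0,1,2\}$, all six independent. Put $R_2=0$, and define
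\begin{equation}\label{eq:source}
X_2=(S,R_0,R_1),\qquad Y_1=C,\qquad
(X_1,Y_2)=
\begin{cases}
\big((1,C,R_C),\ R_0\oplus R_1\big),&S=1,\\
\big((0,E,R_E),\ N\big),&S=0.
\end{cases}
\end{equation}
Let $d_1\equiv0$. Agent A must name one of B's two bits: a reconstruction is a pair $(m,r)\in\{0,1\}^2$, and
\begin{equation}\label{eq:d2}
d_2\big(X_2,(m,r)\big)=\ind\{r\ne R_m\}.
\end{equation}

Both agents see $S$. Agent A needs help only when $S=1$ and $C=2$. Asking for help reveals something about $C$. On the other hand, a bit that B volunteers may be the second one that A learns, and then A knows $R_0\oplus R_1$. The rows with $S=0$ provide a way around this conflict.

\begin{thm}\label{thm:counter}
For the source (\ref{eq:source}):
\begin{enumerate}[(1)]
\item For every $n$, some two-round mechanism has $\ell_1=\ell_2=\delta_1=0$ and $\delta_2\le n^{-1/2}$.
\item Every random variable $U$ jointly distributed with one row, and every function $g_2$, satisfy
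\begin{equation}\label{eq:gap}
3\sqrt{I(Y_1;U,X_2)}+2\sqrt{I(Y_2;U,X_1)}+4\,\E\, d_2\big(X_2,g_2(X_1,U)\big)\ge\frac13 .
\end{equation}
\end{enumerate}
Hence, for every $K\ge2$, the point $(0,0,0,0)$ lies in $\cR_K$ but not in the closure of the region claimed in \cite[Theorem~1]{MS}.
\end{thm}

\begin{IEEEproof}
(1) Pair the $t$th row having $S=1$ with the $t$th row having $S=0$, for as long as both exist. Within a pair, mark the variables of the $S=0$ row by primes. For all pairs in parallel, A sends $Q$ and then B sends $T$, where
\begin{equation}\label{eq:OT}
Q=E'\oplus\ind\{C\ne2\},\qquad T=R_0\oplus R'_Q .
\end{equation}
Placing these bits at the position of the $S=1$ row, with zeros elsewhere, makes each message a binary $n$-sequence, as in \cite{MS}.

If $C=2$, then $Q=E'$, so A knows $R'_Q$ and recovers $R_0$. In a row with $S=0$ or $C\ne2$, A already knows one of B's bits. Errors therefore occur only in unpaired rows, whose expected number is $\E|\sum_i(2S_i-1)|\le\sqrt n$.

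For the leakages, condition on $S^n$, which is independent of $(Y_1^n,Y_2^n)$. The pairs and the unpaired rows are then mutually independent, so we check each separately. In an unpaired row, $X_2$ is independent of $Y_1$ and $X_1$ is independent of $Y_2$.

In a pair, B's view is determined by $(X_2,X_2',Q)$. The bit $E'$ is fair and independent of $(C,C',X_2,X_2')$, and hence so is $Q$. Thus B's view is independent of $(Y_1,Y_1')=(C,C')$.

For A's view, fix $(C,E',R'_{E'})$, which determines $Q$. If $C=2$, the rest of the view is equivalent to $R_0$. If $C\ne2$, it consists of $R_C$ and $T=R_0\oplus R'_{1-E'}$, and this $T$ is a fair bit independent of $(R_0,R_1,N')$. In both cases $(Y_2,Y_2')=(R_0\oplus R_1,N')$ remains uniform given the view.

(2) Denote the two mutual informations and the expected distortion in (\ref{eq:gap}) by $\ell_1,\ell_2,\delta_2$. From now on, condition on $S=1$. Since $S$ is a fair bit contained in both $X_1$ and $X_2$, the three conditional quantities are at most $2\ell_1$, $2\ell_2$ and $2\delta_2$.

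We use Pinsker's inequality \cite{CK} in the following form. If $f$ takes values in an interval of length $c$, then replacing the law of $(V,V')$ by the product of its marginals changes $\E f(V,V')$ by at most $c\sqrt{I(V;V')/2}$.

Let $(M,\hat R)=g_2((1,2,0),U)$ be the answer that A would give if $C$ were $2$. It is a function of $U$ alone, defined whatever the actual value of $C$. Put $G=\ind\{\hat R\ne R_M\}$, a function of $(U,X_2)$, and
\begin{equation}\label{eq:Phi}
\Phi=\ind\{C=1-M\}(1-2G)+2\cdot\ind\{C=2\}\,G\ \in[-1,2].
\end{equation}
For each fixed $(U,X_2)$, the values of $\Phi$ at $C=0,1,2$ sum to $1$. Its mean would thus be $1/3$ if $C=Y_1$ were independent of $(U,X_2)$. By Pinsker's inequality,
\begin{equation}\label{eq:low}
\E\Phi\ge\tfrac13-3\sqrt{\ell_1}.
\end{equation}
When $C=1-M$ we have $Y_2=R_M\oplus R_C$. The first term of (\ref{eq:Phi}) therefore equals
\[
\ind\{C=1-M\}(-1)^{\hat R\oplus R_C}\cdot(-1)^{Y_2}.
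\]
This is a function of $(U,X_1)$ with values in $[-1,1]$, multiplied by the fair sign $(-1)^{Y_2}$. By Pinsker's inequality its mean is at most $2\sqrt{\ell_2}$. The second term of (\ref{eq:Phi}) is at most twice the distortion incurred, so its mean is at most $4\delta_2$. Comparing with (\ref{eq:low}) gives (\ref{eq:gap}).
\end{IEEEproof}

\begin{rem}
Part (2) assumes nothing about $U$. No change to the conditions (\ref{eq:MS}), and no time-sharing variable, can therefore restore the claim. Assuming $Y_1\mc X_1\mc X_2\mc Y_2$ does not help either, since (\ref{eq:source}) satisfies this chain.
\end{rem}

\begin{rem}
The converse in \cite[Appendix~A]{MS} correctly bounds the leakage from below by the average of $I(Y_{1i};U_{1i},\dots,U_{Ki},X_{2i})$, where $U_{ki}$ is the $i$th symbol of the $k$th message. It then treats these symbols as a one-letter mechanism attaining the distortions of row $i$. That step fails. In (\ref{eq:OT}), given $S^n$, the pair $(Q,T)$ is independent of the row it serves, and A decodes it only with the help of another row.
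\end{rem}

\subsection{Separate Minimization and Cardinality}

The notation of \cite{MS} permits another reading, in which each leakage is minimized separately subject to $(D_1,D_2)$. By Corollary~\ref{cor:cases}, the two minima give a valid outer bound. The next result shows that this bound need not be achievable, and also that $|\mathcal X_1|+1$ first-round messages need not suffice.

\begin{prop}\label{prop:card}
There are a source with $|\mathcal X_1|=2$ and distortion measures such that $\cR_2=\cS_2$ and:
\begin{enumerate}[(1)]
\item at $(D_1,D_2)=(1,0)$, either leakage can be zero, but not both;
\item some tuple of $\cS_2$ is attained by no one-letter mechanism with $|\mathcal U_1|\le3$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:card}.

\section{Conclusion}

Memoryless mechanisms are not always optimal when two agents interact under two leakage constraints, because one row can be spent to protect another. The single-letter formula is exact when the correlation in the other rows can be removed at no extra leakage, and its proof is then an embedding followed by the chain rule. It remains to find a computable description of $\cR_K$ for general sources when $K\ge2$, and to decide whether the additive constant $3$ in the cardinality bound can be lowered to $2$.

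\appendices

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{lm}\label{lm:embed}
Fix an $n$-letter mechanism. For each $i$, let $W_i$ be a function of $(X_1^{-i},X_2^{-i})$ such that $X_1^{-i}\mc W_i\mc X_2^{-i}$. Then some one-letter mechanism with $K$ rounds has distortions at most $\delta_1,\delta_2$ and leakages
\begin{equation}\label{eq:embed}
\frac1n\sum_{i=1}^nI(Y_{1i};U,W_i,X_{2i})\qquad\text{and}\qquad
\frac1n\sum_{i=1}^nI(Y_{2i};U,W_i,X_{1i}).
\end{equation}
\end{lm}

\begin{IEEEproof}
Let $a_k(x_1^n,u_{\le k})$ be the product of A's kernels through round $k$, and let $b_k(x_2^n,u_{\le k})$ be that of B's, with $a_0=b_0=1$. Fix $i$, a value $z=(x_1,y_1,x_2,y_2)$ of row $i$, and a value $w$ of $W_i$. Since row $i$ is independent of the other rows,
\begin{equation}\label{eq:product}
P(x_1^{-i},x_2^{-i},u_{\le k}\,|\,z,w)
=\big[P(x_1^{-i}|w)\,a_k(x_1^n,u_{\le k})\big]\,
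 \big[P(x_2^{-i}|w)\,b_k(x_2^n,u_{\le k})\big].
\end{equation}
Summing each bracket over the other rows gives
\[
P(u_{\le k}|z,w)=\bar a_k(x_1,w,u_{\le k})\,\bar b_k(x_2,w,u_{\le k}).
\]
For odd $k$ we have $\bar b_k=\bar b_{k-1}$, so $P(u_k|u_{<k},z,w)=\bar a_k/\bar a_{k-1}$ depends on $z$ only through $x_1$. For even $k$ it likewise depends on $z$ only through $x_2$. Also, $W_i$ is independent of row $i$, so A can generate it. Hence $((W_i,U_1),U_2,\dots,U_K)$ is the transcript of a one-letter mechanism for row $i$.

By (\ref{eq:product}) with $k=K$, the variables $X_2^{-i}$ and $X_{1i}$ are independent given $(U,W_i,X_{2i})$. For each value of this triple, B's conditional distortion in row $i$ is therefore an average of the distortions obtained by inserting fixed values $x_2^{-i}$ into $g_1$. Let B insert the best value, and treat A in the same way. This gives one-letter reconstructions that are no worse than the original ones in row $i$.

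Finally, let A choose $i$ uniformly, independently of the source, and announce it in the first message. This averages the four costs over $i$.
\end{IEEEproof}

The next lemma is the usual support-reduction argument (cf.\ \cite[Appendix~C]{EK}), applied to one history at a time.

\begin{lm}\label{lm:card}
The set $\cS_K$ is unchanged by the restriction $|\mathcal U_k|\le|\mathcal X_{j(k)}|+3$, and it is closed.
\end{lm}

\begin{IEEEproof}
Take a one-letter mechanism with finite costs, and visit the histories $u_{<k}$ in order of increasing $k$. At a given history, put $j=j(k)$ and discard the messages $v$ for which $P(v|x_j,u_{<k})=0$ for all $x_j$. Replace the kernel at this history by $t_vP(v|x_j,u_{<k})$, where
\begin{equation}\label{eq:poly}
t\ge0,\qquad \sum_vt_vP(v|x_j,u_{<k})=1\quad\text{for all }x_j,
\end{equation}
and keep all other kernels and the reconstructions. This multiplies the probability of each transcript beginning with $(u_{<k},v)$ by $t_v$. It does not change the probabilities of the other transcripts, or the law of the source given any surviving transcript. All four costs are thus affine in $t$.

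Require three of the costs to keep their values at $t\equiv1$. Together with (\ref{eq:poly}), this defines a nonempty bounded polytope, cut out of the nonnegative orthant by $|\mathcal X_j|+3$ equations. The fourth cost is minimized at a vertex, which has at most $|\mathcal X_j|+3$ nonzero coordinates. Use that vertex and rename the surviving messages $1,2,\dots$. Different histories may reuse the same names, since both agents know the history.

With these alphabets, the kernels and reconstructions range over a compact set. On this set the leakages are continuous and the distortions are lower semicontinuous (with $0\cdot\infty=0$). Hence $\cS_K$ is closed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
\underline{Achievability:} Run a one-letter mechanism independently on every row. The rows, together with their transcripts, are i.i.d. Therefore $\ell_j$, $\lambda_j$ and $\delta_j$ equal the corresponding one-letter costs for every $n$.

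\underline{Converse:} Take a sequence of mechanisms achieving $(L_1,L_2,D_1,D_2)$. Since the rows are independent, the chain rule, applied forward for $Y_1^n$ and backward for $Y_2^n$, gives
\begin{equation}\label{eq:chain}
\ell_1=\frac1n\sum_{i=1}^nI(Y_{1i};U,X_2^n,Y_1^{i-1}),\qquad
\ell_2=\frac1n\sum_{i=1}^nI(Y_{2i};U,X_1^n,Y_{2,i+1}^n).
\end{equation}
Apply Lemma~\ref{lm:embed} with the following choices.

(a) Take $W_i=(F_1^{i-1},F_{2,i+1}^n)$. The required Markov chain holds row by row. By hypothesis, $W_i$ is a function of $(X_2^n,Y_1^{i-1})$ and also a function of $(X_1^n,Y_{2,i+1}^n)$. By (\ref{eq:chain}), the leakages (\ref{eq:embed}) are at most $\ell_1$ and $\ell_2$.

(b) In the first two cases take $W_i=X_2^{-i}$. By (\ref{eq:chain}), the first leakage in (\ref{eq:embed}) is at most $\ell_1$. The second is at most $L_2$ automatically. Indeed, for $K=1$ every mechanism of every length has $\ell_2=I(Y_2;X_1)$, and for any $K$ every one-letter mechanism has $\ell_2\le I(Y_2;X_1,X_2)$ by data processing. The third case is symmetric to the second, with $W_i=X_1^{-i}$.

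(c) Take $W_i=(X_1^{-i},X_2^{-i})$. The leakages (\ref{eq:embed}) are exactly $\lambda_1$ and $\lambda_2$.

In each case, taking $n$ large shows that $(L_1+\epsilon,L_2+\epsilon,D_1+\epsilon,D_2+\epsilon)\in\cS_K$ for every $\epsilon>0$. Lemma~\ref{lm:card} removes $\epsilon$ and supplies the cardinality bound.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:card}}
\label{app:card}

\begin{IEEEproof}
Let $X_1=Y_1$ be a bit with $P(X_1=1)=9/20$. Let $X_2=(R_0,R_1)$ be uniform on $\{0,1\}^2$ and independent of $X_1$, and put $Y_2=R_{X_1}$. Take $d_2$ from (\ref{eq:d2}). Let $d_1$ have three reconstruction symbols, whose costs at $x_1=0$ and $x_1=1$ are
\[
(0,\infty),\qquad(\log\tfrac32,\log\tfrac32),\qquad(\log\tfrac52,\log\tfrac54).
\]
By Corollary~\ref{cor:cases}, $\cR_2=\cS_2$.

Consider a one-letter, two-round mechanism with $\delta_2=0$, and put $p=P(X_1=1|U_1)$. Given $U_1$, the pair $(X_2,U_2)$ is independent of $X_1$. Thus $p$ is B's final posterior, and $X_1$ and $X_2$ are independent given $U$. Since $\delta_2=0$, every transcript of positive probability must then determine $R_0$ or $R_1$. Consequently,
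\begin{equation}\label{eq:costs}
\ell_1=h(9/20)-\E h(p),\qquad \ell_2\ge\E\mu(p),\qquad \delta_1\ge\E\phi(p),
\end{equation}
where $\mu(p)=\min\{p,1-p\}$, $\phi(0)=0$, and $\phi(p)=\min\{\log\frac32,\log\frac52-p\}$ for $p>0$. Equality holds if B sends the bit whose index is the less likely value of $X_1$ and reconstructs optimally. By Bayes' rule, A can produce any finitely supported law of $p$ with mean $9/20$.

(1) The constraint $\delta_1\le1$ can always be met. The choice $p\equiv9/20$ gives $\ell_1=0$, and the choice $p=X_1$ gives $\ell_2=0$. However, $\ell_1=0$ forces $p\equiv9/20$, and then $\ell_2\ge9/20$.

(2) For $p>0$,
\[
\phi(p)+\mu(p)=\min\big\{\log\tfrac32+p,\ \ \log3-p,\ \ \log5-2p,\ \ \log\tfrac52\big\}.
\]
The first three expressions are the tangents to $h$ at $1/3$, $2/3$ and $4/5$, and the last exceeds $1$. Hence $\phi+\mu\ge h$, with equality exactly on $\Gamma=\{0,\frac13,\frac23,\frac45\}$.

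Let $p^*$ be uniform on $\Gamma$, so that $\E p^*=9/20$. Consider the tuple with $D_2=0$ obtained from equality in (\ref{eq:costs}) at $p^*$. Any one-letter mechanism attaining it satisfies
\[
\E h(p)\ge\E h(p^*)=\E\phi(p^*)+\E\mu(p^*)\ge\E\phi(p)+\E\mu(p)\ge\E h(p).
\]
So $p$ is supported on $\Gamma$, and the functions $1,p,\mu,h$ have the same means under the laws of $p$ and $p^*$. The first three of these equations make the difference of the two laws a multiple of $(2,-6,9,-5)$. The fourth makes that multiple zero, because
\[
3h(1/3)-5h(4/5)=\log\tfrac{27}{4}-\log\tfrac{3125}{256}\ne0 .
\]
Thus $p$, a function of $U_1$, takes four values.
\end{IEEEproof}

\end{document}
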